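# How well can a low-rank basis be approximated?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every basis of a subspace of $n\times n$ matrices has total rank within a factor $n$ of the optimum. Can an efficient algorithm do substantially better? We show that it cannot, unless P = NP. For every $\varepsilon>0$, it is NP-hard to distinguish real subspaces that have a basis of rank-one matrices from subspaces in which every basis has average rank at least $n^{1-\varepsilon}$. This proves a conjecture of Gurvits on the rank-one basis problem, with an essentially optimal gap. We obtain the same factor $n^{1-\varepsilon}$ for rank minimization under affine constraints, and for the smallest rank of a nonzero matrix in a subspace. The last result also holds over every finite field. All reductions are deterministic, and none uses the PCP theorem.

## 1 Introduction

Let $\mathcal M$ be a $d$-dimensional subspace of $n\times n$ matrices, given by an arbitrary basis. Nakatsukasa, Soma and Uschmajew [NSU] studied two ways of asking for simple elements of $\mathcal M$. The *low-rank basis problem* is

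$$\text{minimize }\ \operatorname{rank}X_1+\dots+\operatorname{rank}X_d\quad\text{subject to }\ \operatorname{span}\{X_1,\dots,X_d\}=\mathcal M, \tag{1}$$

and the *low-rank matrix problem* is

$$\text{minimize }\ \operatorname{rank}X\quad\text{subject to }\ X\in\mathcal M,\ X\neq0. \tag{2}$$

They proposed an algorithm based on thresholding and projection, and proved a local convergence result. Global guarantees have since been obtained for generic subspaces spanned by matrices of constant rank [JLV, DWW]. For arbitrary subspaces, every feasible solution of (1) or (2) is within a factor $n$ of optimal. It is natural to ask how far this can be improved.

Both problems are NP-hard, because diagonal matrices encode the search for sparse vectors [CP]. The same embedding transfers the hardness of approximating sparse bases [GN], sparse real vectors [BGLR] and the minimum distance of a code [DMS]. Under quasi-polynomial hardness assumptions, these give factors up to $2^{\log^{1-\varepsilon}n}$. It is also NP-hard to decide whether a subspace contains a rank-one matrix [BFS, BILPS]. The strongest gap we know of is due to Guruswami, Ren and Tang [GRT]. Over finite fields of characteristic two, they separate rank one from rank $n^{o(1/\log\log n)}$, assuming that NP has no subexponential algorithms. All these factors are $n^{o(1)}$.

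The *rank-one basis problem* is the case of (1) in which the optimum is $d$. Gurvits [Gur] conjectured that it is NP-hard, and the same expectation appears in [IKQS]. The appendix of [NSU] infers hardness of the decision version from hardness of tensor rank. That inference needs hard instances whose target rank equals the number of slices, which Håstad's reduction [Hås] does not provide. We know of no proof in the literature.

### 1.1 Our contribution

We show that the trivial factor $n$ is essentially optimal. Real subspaces are given by rational bases, and $\mathcal M_{\mathbb C}$ denotes the complex span.

**Theorem 1.** *For every $\varepsilon>0$, it is NP-hard to distinguish the following cases for a $d$-dimensional subspace $\mathcal M\subseteq\mathbb R^{n\times n}$:*

- *(a) $\mathcal M$ has a basis of rank-one matrices;*
- *(b) every basis of $\mathcal M_{\mathbb C}$ has total rank at least $n^{1-\varepsilon}d$.*

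**Theorem 2.** *Let $\mathbb F$ be $\mathbb R$ or a fixed finite field. For every $\varepsilon>0$, it is NP-hard to distinguish the following cases for a nonzero subspace $\mathcal M\subseteq\mathbb F^{n\times n}$:*

- *(a) $\mathcal M$ contains a nonzero matrix of rank at most $n^{\varepsilon}$;*
- *(b) every nonzero matrix in $\mathcal M$ has rank at least $n^{1-\varepsilon}$.*

*For $\mathbb F=\mathbb R$, case (b) may be required of $\mathcal M_{\mathbb C}$.*

Thus neither optimal value can be approximated within $n^{1-\varepsilon}$ in polynomial time unless P = NP. Under the exponential time hypothesis the factor improves to $n/(\log n)^{O(1)}$; see Remark 13.

The proofs have three ingredients.

First, we encode satisfiability by equations in one unknown. The equations have exponential degree, but each is a composition of polynomials of low degree. The encoding by roots of unity is due to Plaisted [Pla]. Chebyshev polynomials were used for its real form in [PS].

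Second, we record moments of the unknown and of all intermediate values. Each composition lowers the order of the moments that are known. The main observation is that low rank lets us extrapolate back to the original order, so the loss does not accumulate. The counting argument for this step is the one behind Roth's array codes [Rot].

Third, Theorem 1 requires us to compute the exact span of the rank-one matrices without being able to find one of them. We arrange that this span does not depend on the satisfying assignment. For this we use secret sharing, as in Chaum's protocol [Cha] and in private circuits [ISW].

### 1.2 Consequences

**Affine rank minimization.** This is the problem for which the nuclear norm is the standard convex surrogate [RFP].

**Corollary 3.** *For every $\varepsilon>0$, it is NP-hard to distinguish rational affine spaces of $n\times n$ matrices that contain a real matrix of rank one from those in which every complex member has rank at least $n^{1-\varepsilon}$.*

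**Tensor decomposition.** A tensor with $d$ independent slices has rank $d$ exactly when their span has a rank-one basis [NSU]. Recognizing such tensors is therefore NP-hard. Appendix A determines the exact complexity of this question over every field.

**Edmonds' problem.** A matrix of maximum rank in a space with a hidden rank-one basis can be found in deterministic polynomial time [IKQS]. Appendix A shows that, unless P = NP, this cannot be done by first recovering the basis.

### 1.3 Outline and notation

Section 2 gives the encoding, and Section 3 proves two lemmas on moment matrices. Section 4 proves Theorem 1 and Corollary 3. Section 5 proves Theorem 2.

*Notation.* $\Phi$ is a 3-CNF formula with $N\ge2$ clauses. Each clause has three distinct variables, and every variable occurs. The integer $\rho\ge1$ is a rank threshold, $C$ denotes absolute constants, and logarithms are to base two.

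## 2 From formulas to chains of polynomials

### 2.1 Constraints that hide their solution

**Lemma 4.** *From $\Phi$ one can construct in polynomial time a set $\mathcal B$ of $O(N)$ bits and $O(N)$ Boolean constraints $c$. Their scopes $S_c\subsetneq\mathcal B$ have size $127$ and cover $\mathcal B$, and the following hold.*

1. *The constraints have a common solution if and only if $\Phi$ is satisfiable. Any four of them have a common solution in either case.*
2. *If $\Phi$ is satisfiable, there is a distribution $\mathcal D$ on common solutions with this property: for any set of at most four constraints, the restriction of $\mathcal D$ to the union of their scopes is uniform on the assignments satisfying those constraints.*

*Proof.* Arithmetic is modulo two. Each variable $z$ receives five bits $z^1,\dots,z^5$, its *shares*, whose sum represents $z$.

Consider a clause with variables $z_1,z_2,z_3$. Put $w_j^i=z_j^i$, except that $w_j^1=z_j^1+1$ if the $j$th literal is positive. Then $\sum_iw_j^i=1$ exactly when that literal is false. For $I\in\{1,\dots,5\}^3$, let $\delta_I=w_1^{I_1}w_2^{I_2}w_3^{I_3}$. The clause is satisfied exactly when $\sum_I\delta_I=0$.

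For each clause, introduce a new bit for each edge of the complete graph on these $125$ triples. The constraint at vertex $I$ says that the $124$ incident edge bits sum to $\delta_I$. On a connected graph, such equations are solvable exactly when their right-hand sides sum to zero. This proves the equivalence in part 1. Among any four constraints, each contains an edge bit absent from the others, which proves the second assertion.

For part 2, fix a satisfying assignment. Choose the shares uniformly subject to their sums, and then the edge bits uniformly subject to all constraints. Four constraints involve at most four shares of each variable, so these shares are uniform and independent.

Condition on all shares, and let $J$ be the set of selected vertices in one clause. Every assignment to the edges meeting $J$ that satisfies the constraints at $J$ extends to the whole graph. Indeed, the remaining complete graph is connected and its residual right-hand sides sum to zero. A linear projection of the uniform distribution on an affine space is uniform on its image. Hence the selected edge bits are uniform subject to the selected constraints. The number of possibilities does not depend on the shares, which proves the claim. ∎

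### 2.2 Chain systems

A *chain system* over a field consists of the following data.

- A tree $V$ formed by paths of positive length that share only their initial node, the root $0$.
- For each node $v\ne0$, a monic polynomial $\varphi_v$ of degree at least two, with $\varphi_v(0)=0$ and $\varphi_v'(0)\ne0$.
- For each leaf $c$, a nonconstant monic polynomial $P_c$ with $P_c(0)\ne0$.

Put $\psi_0(x)=x$, and $\psi_v=\varphi_v\circ\psi_w$ when $w$ is the parent of $v$. Let $\Delta$ be the largest degree among the $\varphi_v$ and $P_c$.

An element $u$ of the algebraic closure is a *solution* if $P_c(\psi_c(u))=0$ for every leaf $c$. It is a *weak solution* if $u\neq0$ and $\psi_c(u)P_c(\psi_c(u))=0$ for every leaf. In our systems there is one leaf for each constraint of Lemma 4.

**A system over $\mathbb Q$.** Write $x(t)=t+t^{-1}-2$. The shifted Chebyshev polynomial $T_e\in\mathbb Z[x]$ is defined by $T_e(x(t))=x(t^e)$. It is monic of degree $e$, and

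$$T_e(0)=0,\qquad T_e'(0)=e^2,\qquad T_p\circ T_e=T_{pe}.$$

Assign the first $|\mathcal B|$ primes $p_b\ge5$ to the bits. Set

$$Q=3\prod_{b\in\mathcal B}p_b,\qquad Q_c=3\prod_{b\in S_c}p_b,\qquad o(\alpha)=3\prod_{b:\,\alpha_b=1}p_b,$$

where $\alpha$ is an assignment to any set of bits.

Fix $K\ge0$. The path to $c$ applies $T_{p_b}$ for each $b\notin S_c$, and then applies $T_2$ exactly $K$ times. Thus $\psi_v=T_{e_v}$ for an integer $e_v$, and $e_c=2^KQ/Q_c$.

Let $P_c$ be the monic polynomial whose simple roots are the numbers $x(t)$, where $t$ has order $o(\alpha)$ for some $\alpha\in\{0,1\}^{S_c}$ satisfying $c$. It is a product of minimal polynomials of numbers $2\cos(2\pi/o)-2$. It has integer coefficients and degree at most $Q_c\le N^{O(1)}$.

Call this system $\Sigma_K$. It is computable in time polynomial in $N+K$. Its parameter $\Delta\le N^{O(1)}$ does not depend on $K$.

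**Lemma 5.** *If $\alpha$ satisfies all constraints, $\eta$ has order $o(\alpha)$, and $\zeta^{2^K}=1$, then $x(\zeta\eta)$ is a real solution of $\Sigma_K$. If $\Phi$ is unsatisfiable, then $\Sigma_K$ has no solution and $\Sigma_0$ has no weak solution.*

*Proof.* The element $(\zeta\eta)^{e_c}$ has order $o(\alpha|_{S_c})$, which gives the first statement.

Suppose that $u=x(t)$, with $t\in\mathbb C\setminus\{0\}$, satisfies $\psi_c(u)P_c(\psi_c(u))=0$ for all $c$. Then each $t^{e_c}$ either equals $1$ or has order $o(\alpha)$ for an $\alpha$ satisfying $c$. In particular, the order $o$ of $t^{2^K}$ divides $Q$, and $t^{e_c}$ has order $\gcd(o,Q_c)$.

If $3\mid o$, no $t^{e_c}$ equals $1$. Setting $\alpha_b=1$ exactly when $p_b\mid o$ then satisfies every constraint.

If $3\nmid o$, every $t^{e_c}$ equals $1$, so $u$ is not a solution. Since the scopes cover $\mathcal B$, we also have $o=1$. For $K=0$ this gives $u=0$. ∎

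**A system over finite fields.** Here linearized polynomials replace Chebyshev polynomials.

**Lemma 6.** *Fix $q$, and let $m>|\mathcal B|$. In time polynomial in $N+m$ one can construct a chain system over $\mathbb F_{q^m}$ with $|V|\le N^{O(1)}$ and $\Delta=O(1)$. It has a solution in $\mathbb F_{q^m}$ if $\Phi$ is satisfiable, and no weak solution otherwise.*

*Proof.* The field can be constructed deterministically [Sho]. Choose $\mathbb F_q$-independent elements $\theta_*$ and $\theta_b$, $b\in\mathcal B$.

The path to $c$ has one step for each $b\notin S_c$. If the current composite is $\psi$, this step applies $x^q-\psi(\theta_b)^{q-1}x$. Inductively, each composite is $\mathbb F_q$-linear, and its kernel in the algebraic closure is the span of the $\theta_b$ already used. In particular, $\psi(\theta_b)\ne0$ at each step.

Let the roots of $P_c$ be $\psi_c(\theta_*+\sum_{b\in S_c}\alpha_b\theta_b)$ for the assignments $\alpha$ satisfying $c$. A common solution $\alpha$ of the constraints gives the solution $\theta_*+\sum_b\alpha_b\theta_b$.

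Conversely, a weak solution has the form $u_*\theta_*+\sum_bu_b\theta_b$ with coefficients in $\mathbb F_q$. For each $c$, either $u_*=0$ and $(u_b)_{b\in S_c}=0$, or $u_*=1$ and $(u_b)_{b\in S_c}$ is a Boolean assignment satisfying $c$. Since the weak solution is nonzero, the second alternative holds for every $c$. ∎

## 3 Extrapolating moments of low rank

In this section $\mathbb K$ is algebraically closed. All functionals are linear. The first lemma is the classical step in Prony's method.

**Lemma 7.** *Let $y$ be a functional on the polynomials in $\mathbb K[x]$ of degree at most $\rho+R$. Suppose that*

$$H(y)=\big[y(x^{i+j})\big]_{0\le i\le\rho,\ 0\le j\le R}$$

*has rank at most $\rho$. Then there are an algebra $\mathcal A=\mathbb K[x]/(\mu)$ of dimension at most $\rho$, possibly zero, and a functional $\lambda$ on $\mathcal A$ such that*

$$y(f)=\lambda(f(\xi))\qquad(\deg f\le R),$$

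*where $\xi$ is the class of $x$. Moreover, $\lambda$ vanishes on no nonzero ideal of $\mathcal A$.*

*Proof.* A dependence among the rows gives $\mu\ne0$ of degree at most $\rho$ with $y(\mu x^j)=0$ for $j\le R$. Define $\lambda$ by applying $y$ to remainders modulo $\mu$. Finally, divide $\mathcal A$ by the largest ideal contained in $\ker\lambda$. ∎

Let $\mathcal P_R$ be the space of polynomials $f(x,s)$ with $\deg_xf\le\rho$ and $\deg_sf\le R$. Fix distinct $\gamma_0,\dots,\gamma_{3\rho}\in\mathbb K$, taking $\gamma_i=i$ in characteristic zero, and put

$$g_i(x)=1+\gamma_ix+\dots+\gamma_i^\rho x^\rho .$$

For $R\ge3\rho$ and a functional $y$ on $\mathcal P_R$, define

$$E(y)=\big[y\big(g_i(x)s^{i+j}\big)\big]_{0\le i\le3\rho,\ 0\le j\le R-3\rho}.$$

This matrix has only $3\rho+1$ rows. The full bivariate moment matrix would have at least of the order of $\rho^2$ rows, and avoiding it is what gives the exponent $1-\varepsilon$.

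Call a functional $y^*$ *short* if $y^*(f)=\lambda(f(\xi,\sigma))$, where $\xi,\sigma$ lie in a commutative algebra of dimension at most $\rho$ and $\lambda$ is a functional on that algebra. Then $\operatorname{rank}E(y^*)\le\rho$, since the entries are values of the bilinear form $(a,b)\mapsto\lambda(ab)$.

**Lemma 8 (extrapolation).** *Let $y,y^*$ be functionals on $\mathcal P_R$, with $\operatorname{rank}E(y)\le\rho$ and $y^*$ short. If they agree on $\mathcal P_{3\rho}$, then they agree on $\mathcal P_{R-3\rho}$.*

*Proof.* Put $z=y-y^*$, so that $\operatorname{rank}E(z)\le2\rho$. If the claim fails, let $J$ be least such that $z(x^as^J)\ne0$ for some $a\le\rho$. Then $3\rho<J\le R-3\rho$.

The polynomial $\sum_a z(x^as^J)\gamma^a$ in $\gamma$ is nonzero and has degree at most $\rho$. Hence $z(g_is^J)\ne0$ for at least $2\rho+1$ indices $i$. For each of them, the first nonzero entry of row $i$ of $E(z)$ lies in column $J-i$. These columns are distinct, so the rows are independent. This is a contradiction. ∎

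## 4 The low-rank basis problem

**Proposition 9.** *Given $\Phi$ and $\rho$, one can compute in time polynomial in $N$ and $\rho$ a rational basis of a subspace $\mathcal M\subseteq\mathbb R^{n\times n}$, of dimension $d\geq1$, such that*

$$\rho<n\le\rho\,(N+\log\rho)^C$$

*and the following hold.*

1. *If $\Phi$ is satisfiable, $\mathcal M$ has a basis of rank-one matrices with top left entry $1$.*
2. *If $\Phi$ is unsatisfiable, every matrix in $\mathcal M_{\mathbb C}$ with nonzero top left entry has rank greater than $\rho$. Moreover, every basis of $\mathcal M_{\mathbb C}$ has total rank at least $\rho^3d/n^2$.*

*In both cases some matrix in $\mathcal M$ has nonzero top left entry.*

### 4.1 The moment matrix

Put $L=3\rho\Delta$ and $B=\rho+L$. Let $G$ be the least integer with $2^G>5BQ$. We use the system $\Sigma_K$ with $K=5G$.

Rows and columns are indexed by the following polynomials in $x$.

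| node | row polynomials $f$ | column polynomials $h$ |
|---|---|---|
| root | $x^i$, $\ 0\le i\le\rho$ | $x^j$, $\ 0\le j\le B$ |
| $v\neq0$ | $g_i\,\psi_v^{\,i}$, $\ 0\le i\le3\rho$ | $\psi_v^{\,j}$, $\ 0\le j\le L$ |

Both lists begin with $1$. We append zero polynomials to the row list so that both have the same length $n$. Since $K=O(N\log N+\log\rho)$, the stated bounds on $n$ hold.

For a functional $y$ on $\mathbb C[x]$, define $X(y)=[y(fh)]_{f,h}$. If $y$ is evaluation at a real number, then $X(y)$ is real, has rank one, and has top left entry $1$.

**Lemma 10.** *Suppose that $\Phi$ is unsatisfiable, that $\operatorname{rank}X(y)\le\rho$, and that*

$$y\big(x^aP_c(\psi_c)\big)=0\qquad\text{for all leaves $c$ and all $0\le a\le\rho$.} \tag{3}$$

*Then $y(x^a\psi_v^{\,j})=0$ for all $v\in V$, $a\le\rho$ and $j\le L$.*

*Proof.* The root block of $X(y)$ is the Hankel matrix of Lemma 7 with $R=B$. Let $\mathcal A,\xi,\lambda$ be given by that lemma. For $f\in\mathcal P_{L+3\rho}$, put

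$$y_v(f)=y\big(f(x,\psi_v(x))\big),\qquad y_v^*(f)=\lambda\big(f(\xi,\psi_v(\xi))\big).$$

Each $y_v^*$ is short. For $v\ne0$, the $(v,v)$ block of $X(y)$ is $E(y_v)$.

We claim that $y_v=y_v^*$ on $\mathcal P_L$. At the root this follows from $B=\rho+L$. Suppose that it holds at the parent of $v$. The substitution $s\mapsto\varphi_v(s)$ maps $\mathcal P_{3\rho}$ into $\mathcal P_L$, so $y_v=y_v^*$ on $\mathcal P_{3\rho}$. Lemma 8 extends the equality to $\mathcal P_L$, proving the claim.

By (3), we now have $\lambda\big(\xi^aP_c(\psi_c(\xi))\big)=0$ for $a\le\rho$. These powers of $\xi$ span $\mathcal A$, and $\lambda$ vanishes on no nonzero ideal. Therefore $P_c(\psi_c(\xi))=0$ for every $c$.

If $\mathcal A=\mathbb C[x]/(\mu)$ were nonzero, any root of $\mu$ would solve $\Sigma_K$, contrary to Lemma 5. Hence $\mathcal A=0$ and every $y_v^*$ vanishes. ∎

### 4.2 Computing the span without a solution

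Suppose for the moment that $\Phi$ is satisfiable. Draw $\alpha$ from the distribution $\mathcal D$ of Lemma 4. Then draw independently a uniform $2^K$th root of unity $\zeta$ and a uniform root of unity $\eta$ of order exactly $o(\alpha)$. Put $t=\zeta\eta$. By Lemma 5, $x(t)$ is a real solution.

For $e\in\mathbb Z$, let $S(e)=\{b:p_b\nmid e\}$. Let $\kappa(e)=1$ if $3\mid e$, and $\kappa(e)=-1/2$ otherwise. The average of the primitive $p$th roots of unity is $1/(1-p)$. Factoring $\eta$ into independent components of prime order therefore gives

$$\mathbb E[t^e]=\begin{cases}0,&2^K\nmid e,\\[2pt] \kappa(e)\ \mathbb E_\alpha\displaystyle\prod_{b\in S(e)}(1-p_b)^{-\alpha_b},&2^K\mid e.\end{cases} \tag{4}$$

We now define a functional $\Lambda$ on Laurent polynomials in $t$, whether or not $\Phi$ is satisfiable.

If $2^K\mid e$ and $S(e)$ is covered by at most four scopes, choose the first such cover in a fixed order. Define $\Lambda(t^e)$ by (4), with $\alpha$ uniform on the assignments to these scopes that satisfy the corresponding constraints. For every other $e$, put $\Lambda(t^e)=0$.

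These values are rational and computable in polynomial time, and $\Lambda(1)=1$. We apply $\Lambda$ to polynomials in $x$ by substituting $x=x(t)$.

**Lemma 11.** *If $\Phi$ is satisfiable, then $\Lambda(t^e)=\mathbb E[t^e]$ whenever*

$$e=a+\sum_{i=1}^4j_ie_{v_i},\qquad |a|,|j_i|\le B,\quad v_i\in V. \tag{5}$$

*Proof.* By (4) and Lemma 4, it suffices to show that $S(e)$ is covered by at most four scopes when $2^K\mid e$.

Write $e_{v_i}=2^{l_i}o_i$ with $o_i\mid Q$. If $l_i>0$, then $o_i=Q/Q_c$ for the leaf $c$ on the same path.

One of the five intervals $(rG,(r+1)G]$, $0\le r\le4$, contains none of the four numbers $l_i$. Let $e'$ be the sum of $a$ and the terms with $l_i\le rG$. Both $e$ and the remaining terms are divisible by $2^{(r+1)G}$, and hence so is $e'$. On the other hand,

$$|e'|\le5BQ\,2^{rG}<2^{(r+1)G}.$$

Thus $e'=0$, and $e$ is an integer combination of at most four numbers $Q/Q_c$. Every $p_b$ with $b$ outside the corresponding scopes divides $e$. ∎

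**Algorithm 1: the reduction.**

1. Compute the $n^2\times n^2$ matrix $\Gamma$ with entries $\Gamma_{(f,h),(f',h')}=\Lambda(fhf'h')$.
2. Check that $\Lambda\big(x^aP_c(\psi_c)fh\big)=0$ for every leaf $c$, every $a\le\rho$, and all row and column polynomials $f,h$.
3. If a check fails, return $\operatorname{span}\{I_n\}$. Otherwise return the column space of $\Gamma$, regarded as a space of $n\times n$ matrices.

Every product in steps 1 and 2 is a combination of monomials $t^e$ of the form (5). It has $O(B^5)$ terms, whose exponents and coefficients have polynomial bit length. The algorithm therefore runs in time polynomial in $N$ and $\rho$.

### 4.3 Correctness

*Proof of Proposition 9.* The last assertion follows from $\Lambda(1)=1$.

Suppose that $\Phi$ is satisfiable. By Lemma 11, $\Lambda$ agrees with the expectation on every product used. All checks pass, because $x(t)$ is always a solution. Let $X_t$ be the rank-one matrix obtained by evaluation at $x(t)$. Then

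$$\Gamma=\mathbb E\big[\operatorname{vec}(X_t)\operatorname{vec}(X_t)^T\big].$$

The column space of this positive semidefinite matrix is the span of the $X_t$ that occur with positive probability. This proves part 1.

Now suppose that $\Phi$ is unsatisfiable. If a check fails, part 2 is immediate. Otherwise every matrix in $\mathcal M_{\mathbb C}$ equals $X(y)$ for a functional $y(\cdot)=\Lambda(\,\cdot\,w)$, where $w$ is a linear combination of products $f'h'$. The checks guarantee (3). By Lemma 10, a matrix of rank at most $\rho$ has top left entry zero.

To bound the total rank, choose a node $v$ with $e_v=2^GQ/Q_c$. In its diagonal block, consider the positions

$$\Omega=\{(i,J-i):0\le i\le\rho,\ \rho\le J\le L\}.$$

There are at least $\rho^2$ of them, and the corresponding products $fh$ are $g_i\psi_v^J$. By Lemma 10, every matrix in $\mathcal M_{\mathbb C}$ of rank at most $\rho$ vanishes on $\Omega$.

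These products are linearly independent. Indeed, $g_0,\dots,g_\rho$ form a basis of the polynomials of degree at most $\rho$, and the polynomials $x^a\psi_v^J$ have distinct degrees because $e_v>\rho$. Their degrees are at most $BQ2^G<2^{K-1}$.

For a nonzero real polynomial $g$ of degree less than $2^{K-1}$, the number $\Lambda(g^2)$ is the constant term of $g(x(t))^2$. This is the mean of $g(x(t))^2$ on the unit circle, so it is positive. The principal submatrix of $\Gamma$ indexed by $\Omega$ is therefore positive definite.

It follows that the restriction map $\mathcal M_{\mathbb C}\to\mathbb C^\Omega$ is onto. Every basis thus has at least $\rho^2$ members that do not vanish on $\Omega$, and each has rank greater than $\rho$. The total rank is at least $\rho^3\ge\rho^3d/n^2$. ∎

*Proof of Theorem 1 and Corollary 3.* The gap in Proposition 9 satisfies

$$\frac{\rho^3}{n^2}\ge\frac{n}{(N+\log\rho)^{3C}}.$$

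Take $\rho=N^A$ for a sufficiently large integer $A=A(\varepsilon)$. For all large $N$, the right-hand side is at least $n^{1-\varepsilon}$, and also $\rho\ge n^{1-\varepsilon}$. This proves the theorem. For the corollary, use the affine space of matrices in $\mathcal M$ whose top left entry is $1$. ∎

## 5 The low-rank matrix problem

Lemma 10 controls only part of the matrix. For Theorem 2 we must show that a matrix of low rank vanishes entirely. We discard the off-diagonal blocks and pass to the reciprocal variable. The highest moments at a node then become low moments at its child, where Lemma 8 applies to them.

**Proposition 12.** *Consider a chain system over $\mathbb F$, where $\mathbb F$ is $\mathbb Q$ or a finite field with more than $3\rho$ elements. In time polynomial in its description length and $\rho$, one can compute a subspace $\mathcal M\subseteq\mathbb F^{n\times n}$, with $\rho<n\le 7\rho\Delta|V|$, having the following properties.*

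1. *If the system has a solution in an extension $\mathbb F'$, then the $\mathbb F'$-span of $\mathcal M$ contains a nonzero matrix of rank at most $|V|$.*
2. *If the system has no weak solution, then every nonzero matrix in the span of $\mathcal M$ over the algebraic closure has rank greater than $\rho$.*

*Proof.* **Construction.** Choose the $\gamma_i$ in $\mathbb F$, and put $k=6\rho$. For a node $v\neq0$ write $d_v=\deg\varphi_v$. Define

$$\hat\varphi_v(s)=s^{d_v}\varphi_v(1/s),\qquad \hat P_c(s)=s^{\deg P_c}P_c(1/s).$$

Both polynomials have constant term $1$. Their degrees are exactly $d_v-1$ and $\deg P_c$, respectively.

For a leaf $c$, put $R_c=k\Delta$. For any other node $w$, put $R_w=k\max_v d_v$, where $v$ ranges over its children. Thus $R_v\ge2k$ for every node.

The unknowns are a functional $y$ on polynomials in $x$ of degree at most $\rho+R_0$, and a functional $y_v$ on $\mathcal P_{R_v}$ for each $v\neq0$. At the root, set $y_0(f)=y(f(x,x))$. For each child $v$ of $w$, each leaf $c$, and each $0\le a\le\rho$, impose

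$$y_v(x^as^j)=y_w\big(x^as^{d_vj}\hat\varphi_v(s)^{k-j}\big)\qquad(0\le j\le k), \tag{6}$$

$$y_c\big(x^as^j\hat P_c(s)\big)=0\qquad(0\le j\le R_c-\deg P_c). \tag{7}$$

The polynomial on the right of (6) has degree exactly

$$(d_v-1)k+j \tag{8}$$

in $s$, so it lies in $\mathcal P_{R_w}$.

Let $\mathcal M$ consist of the block diagonal matrices with blocks $H(y)$ and $E(y_v)$, $v\ne0$, as the unknowns range over the solutions of (6) and (7). Append zero rows to make these matrices square. A basis of $\mathcal M$ is found by linear algebra.

**Part 1.** Let $u$ be a solution. Every $\psi_v(u)$ is nonzero, since $0$ is fixed by all $\varphi_v$ and $P_c(0)\ne0$. Put $\sigma_v=1/\psi_v(u)$. Then $\sigma_v=\sigma_w^{d_v}/\hat\varphi_v(\sigma_w)$ for a child $v$ of $w$.

Define $W_0=1$ and $W_v=W_w\hat\varphi_v(\sigma_w)^k$. The functionals

$$y(f)=f(\sigma_0),\qquad y_v(f)=W_vf(\sigma_0,\sigma_v)$$

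satisfy (6) and (7). Each block has rank at most one, and $H(y)\ne0$.

**Part 2.** Work over the algebraic closure $\mathbb K$. Suppose that a solution of (6) and (7) gives a matrix of rank at most $\rho$. We show in three steps that all the functionals vanish.

*Step 1: extrapolation.* Apply Lemma 7 to $H(y)$, obtaining $\mathcal A,\xi,\lambda$. The algebra $\mathcal A$ is a product of local algebras. In each factor, an element $\beta$ is either invertible or satisfies $\beta^\rho=0$. Let $\beta^+$ be its inverse in the factors of the first kind and zero in the others.

Define elements of $\mathcal A$ by $\sigma_0=\xi$, $W_0=1$, and, for a child $v$ of $w$,

$$\beta_v=\hat\varphi_v(\sigma_w),\qquad \sigma_v=\sigma_w^{d_v}\beta_v^+,\qquad W_v=W_w\beta_v^k.$$

Checking each local factor gives

$$W_v\sigma_v^j=W_w\sigma_w^{d_vj}\beta_v^{k-j}\qquad(0\le j\le k-\rho). \tag{9}$$

The functional $y_v^*(f)=\lambda(W_vf(\xi,\sigma_v))$ is short. We claim that

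$$y_v=y_v^*\quad\text{on }\mathcal P_{R_v-3\rho}. \tag{10}$$

At the root this follows from Lemma 7. Assume it at the parent $w$ of $v$. For $j\le3\rho$, the degree (8) is at most $R_w-3\rho$. Equations (6) and (9) therefore give $y_v=y_v^*$ on $\mathcal P_{3\rho}$. Lemma 8 proves (10) at $v$.

*Step 2: the algebra is zero.* Since $\deg\hat P_c\le R_c-3\rho$, equations (7) and (10) give $\lambda(\xi^aW_c\hat P_c(\sigma_c))=0$ for $a\le\rho$. As in Lemma 10, this implies

$$W_c\hat P_c(\sigma_c)=0\qquad\text{for every leaf }c. \tag{11}$$

Suppose that $\mathcal A\ne0$. Apply a homomorphism $\mathcal A\to\mathbb K$, and keep the same names for the images. If $\xi=0$, then all $\sigma_v=0$ and all $W_v=1$, contradicting (11).

Otherwise put $u=1/\xi$, and follow the path to a leaf $c$. As long as no $\beta$ has vanished, we have $\sigma_w=1/\psi_w(u)$ and $\beta_v=\sigma_w^{d_v}\psi_v(u)$. If some $\beta_v$ vanishes, the first such node has $\psi_v(u)=0$, and so $\psi_c(u)=0$. If none vanishes, then $W_c\ne0$, and (11) gives $P_c(\psi_c(u))=0$.

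Thus $u$ is a weak solution, a contradiction. Hence $\mathcal A=0$, and every $y_v$ vanishes on $\mathcal P_{R_v-3\rho}$.

*Step 3: the remaining moments.* Let $w$ be a node other than a leaf, and choose a child $v$ with $R_w=kd_v$. The left side of (6) vanishes for all $j\le k$, because $k\le R_v-3\rho$.

By (8), the polynomials on the right have all the degrees $R_w-k,\dots,R_w$ in $s$. Together with $\mathcal P_{R_w-3\rho}$, they span $\mathcal P_{R_w}$. Therefore $y_w=0$. At a leaf, (7) gives the same conclusion. Finally, $y_0=0$ implies $y=0$. ∎

*Proof of Theorem 2.* Over $\mathbb R$, apply Proposition 12 to $\Sigma_0$ and use Lemma 5. If the resulting space is zero, the formula is unsatisfiable, and we return $\operatorname{span}\{I_n\}$ instead. The minimum rank is at most $N^C$ for satisfiable formulas and greater than $\rho$ otherwise. Also $\rho<n\le\rho N^C$.

Over $\mathbb F_q$, take the least $m>|\mathcal B|$ with $q^m>3\rho$. Apply Proposition 12 to the system of Lemma 6, treating the zero space as before. Then replace every entry by the $m\times m$ matrix of multiplication by that entry on $\mathbb F_{q^m}$. This produces an $\mathbb F_q$-subspace, and multiplies the matrix size and every rank by $m$.

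In both cases, taking $\rho=N^A$ with $A$ sufficiently large gives the theorem. ∎

**Remark 13.** Both reductions give a gap of at least $n/(N+\log\rho)^{C}$, for a suitable $C$, in time polynomial in $N$ and $\rho$. With $\rho=2^{\lceil\sqrt N\rceil}$, the gap is $n/(\log n)^{O(1)}$. A polynomial-time approximation with a smaller factor would decide 3SAT in time $2^{O(\sqrt N)}$. This would contradict the exponential time hypothesis [IPZ].

**Remark 14.** The results concern exact rank and worst-case inputs. The real matrices that witness case (a) of Theorems 1 and 2 have algebraic entries, in general of exponential degree. We therefore claim no gap for optimization over $\mathbb Q$. Also, case (a) of Theorem 2 does not promise rank one, as the result of [GRT] does. We leave open whether that promise is compatible with the gap $n^{1-\varepsilon}$ in problem (2).

## Appendix A. The rank-one basis problem over an arbitrary field

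Without a gap, a short reduction determines the complexity over every field. It also covers the search problem with small rational witnesses. Inputs below have coefficients in the prime field.

**Theorem 15.** *For every field $\mathbb F$, deciding whether a matrix subspace has a rank-one basis over $\mathbb F$ is polynomial-time equivalent to deciding whether a system of polynomial equations has a solution over $\mathbb F$. Finding a rank-one basis is NP-hard even when one with entries in $\{0,\pm1\}$ is promised to exist.*

In particular, the decision problem is NP-complete over finite fields and $\exists\mathbb R$-complete over $\mathbb R$.

*Proof.* A basis $M_1,\dots,M_d$ spans a space with a rank-one basis exactly when the equations $M_i=\sum_{l=1}^d c_{il}a_lb_l^T$ are solvable. This gives one reduction.

For the other, use auxiliary variables to make the given equations quadratic, in unknowns $z_1,\dots,z_r$. Homogenize them as bilinear equations in $x,y\in\mathbb F^{\{0,\dots,r\}}$, and add the equations $x_0y_i=x_iy_0$. We obtain a system

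$$x^TB_jy=0\qquad(1\le j\le m),$$

whose solutions with $x_0y_0\ne0$ correspond to the original solutions through $z_i=x_i/x_0$.

Add two indices $j'$ and $j''$ for every $j$. Let $X^\circ$ denote the block of a matrix $X$ on the original indices. Define $\mathcal M$ by

$$\langle B_j,X^\circ\rangle+X_{j'j'}+X_{j''j''}=0,\qquad X_{j'0}=0,\qquad X_{0j''}=0\qquad(1\le j\le m).$$

The subspace $\mathcal H=\{X\in\mathcal M:X_{00}=0\}$ has codimension one in $\mathcal M$. We claim that it is always spanned by rank-one matrices.

Call a position *free* if it is off the diagonal, outside $X^\circ$, and not of the form $(j',0)$ or $(0,j'')$. The matrix units at free positions belong to $\mathcal H$. With $\mathbf e_i$ denoting unit vectors, so do the matrices

$$\Big(\mathbf e_a-\sum_j(B_j)_{ab}\,\mathbf e_{j'}\Big)\Big(\mathbf e_b+\sum_j\mathbf e_{j'}\Big)^T\qquad(0\le a\le r,\ 1\le b\le r),$$

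$$\Big(\mathbf e_a+\sum_j\mathbf e_{j''}\Big)\Big(\mathbf e_0-\sum_j(B_j)_{a0}\,\mathbf e_{j''}\Big)^T\qquad(1\le a\le r),$$

$$(\mathbf e_{j'}+\mathbf e_{j''})(\mathbf e_{j'}-\mathbf e_{j''})^T\qquad(1\le j\le m).$$

Given $X\in\mathcal H$, subtract multiples of the first two families to clear $X^\circ$. Use the third family to clear every $X_{j''j''}$. The defining equations then give $X_{j'j'}=0$, and only free positions remain. This proves the claim.

Consequently, $\mathcal M$ has a rank-one basis exactly when it contains a matrix $xy^T$ with $x_0y_0\ne0$. For such a matrix, the defining equations force $x_{j'}=y_{j''}=0$, so its original coordinates solve the bilinear system. Conversely, any solution with $x_0y_0\neq0$ gives such a matrix after padding with zeros.

Finally, 3SAT can be written using the equations $z^2=z$, $z+\bar z=1$, $w=z_1z_2$ and $wz_3=0$. Their coefficients lie in $\{0,\pm1\}$. For a satisfiable formula, the construction therefore has a rank-one basis with entries in $\{0,\pm1\}$. Every rank-one basis has a member with $X_{00}\ne0$, and the ratios $X_{i0}/X_{00}$ give a satisfying assignment. ∎
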